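# Return of Convexity in Graduated Nonconvexity for a Piecewise Gaussian MRF

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graduated nonconvexity (GNC) approaches the posterior energy of a piecewise Gaussian Markov random field through relaxed energies indexed by a concavity parameter $c$. We ask whether convexity, once lost, can come back as $c$ increases. It never does if the neighborhood graph is bipartite. On every other connected graph it does, for almost every injective observation operator, when the smoothing weight lies in a suitable interval. The value of $c$ at which this happens is given by the circular chromatic number of the graph. A convex energy never occurs beyond six times the usual spectral bound, and six is the best constant valid for all graphs.**

We then study images with eight neighbors per pixel. For the doubly relaxed energy used in ill-posed problems, convexity never returns at sampling rates below $1/4$. For large Gaussian operators and a suitable auxiliary weight, it returns with high probability at rates in $(1/4,1/2)$, and earlier at rates in $(1/2,1)$. Some operators produce a number of returns proportional to the side of the image. Deciding convexity for a given operator and a given $c$ is coNP-complete, whereas it takes polynomial time with four neighbors.

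***Index Terms*—Circular chromatic number, convexity, GNC optimization, ill-posed inverse problems, neighborhood systems, weak membrane.**

## I. Introduction

### A. Background

The GNC algorithm of Blake and Zisserman [4] replaces the truncated quadratic potential of a piecewise Gaussian Markov random field (MRF) by a spline whose second derivative is at least $-c$. It starts from a value of $c$ for which the energy is convex, and it tracks a minimizer while $c$ grows. A late convex start is desirable: the relaxed energies increase toward the original one, so a later convex energy is a tighter convex lower bound.

Nikolova, Idier, and Mohammad-Djafari [11] analyzed the convex start for a general linear observation operator. Their argument rests on the *maximal concavity set*, formed by the objects whose transitions all lie in the concave part of the spline. They show that this set is never empty for signals and for images with four neighbors. Convexity then reduces to one matrix inequality, which becomes harder to satisfy as $c$ grows. For singular operators they add an auxiliary quadratic term. They regard the passage to eight neighbors as routine.

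Conditions of the same spectral type appear in later work on GNC [10], on convex energies with nonconvex regularizers [8], and on quadratic envelopes [6]. They compare the curvature of the data term with the largest concavity of the potential. If the neighborhood graph has an odd cycle, however, the transitions may be unable to reach that concavity together. Two effects then compete, because the concave part of the spline becomes narrower as it becomes more curved.

This leads to the following question: *can a relaxed energy be convex although an earlier one is not?* To our knowledge, it has not been considered. We determine on which graphs this happens, at which values of $c$, and how far beyond the spectral bound.

### B. Content of the Paper

Section II fixes the notation. Section III relates the maximal concavity set to the circular colorings introduced by Vince [13], and locates the possible returns. Section IV shows that returns occur for almost every injective operator on a nonbipartite graph. The sharp factor six is established in Section V.

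Ill-posed problems are treated in Section VI, where we find when the auxiliary weight prescribed in [11] is necessary. Section VII concerns the number of returns and the cost of testing convexity with eight neighbors. Hardness is already known for the convexity of quartic polynomials [1] and for the minimization of the unrelaxed energy [2]; our reduction is independent of both. Section VIII concludes. The longer proofs are in the Appendix.

## II. Relaxed Energies and Convex Stages

The object $x\in\mathbb R^M$, $M\ge2$, is indexed by the sites of a connected graph whose edges are the cliques $e\in\mathcal C$. For $e=\{i,j\}$, the transition is $t_e=d_e^Tx=x_i-x_j$. The matrix $\mathcal D$ has rows $d_e^T$. For $U\subset\mathcal C$, put

$$\bar U=\mathcal C\setminus U,\qquad L_U=\sum_{e\in U}d_ed_e^T,\qquad L=L_{\mathcal C}=\mathcal D^T\mathcal D .$$

Given $\mathcal A\in\mathbb R^{N\times M}$, data $y$, and parameters $\alpha,\lambda>0$, the doubly relaxed energy of [11] is

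$$\mathcal E_{a,c}(x)=\|\mathcal Ax-y\|^2+a\|\mathcal Dx\|^2+\Phi_c(x),\qquad \Phi_c(x)=\sum_{e\in\mathcal C}\phi_c(t_e), \tag{1}$$

where $a\ge0$, $c>0$, and

$$\phi_c(t)=\begin{cases}\lambda^2t^2,& |t|<q_c\quad\text{(continuous)},\\ \alpha-\frac c2(|t|-r_c)^2,& q_c\le|t|<r_c\quad\text{(undetermined)},\\ \alpha,&|t|\ge r_c\quad\text{(discontinuous)}.\end{cases}$$

The knots are defined by $q_cr_c=\alpha/\lambda^2$ and

$$\kappa:=r_c/q_c=1+2\lambda^2/c. \tag{2}$$

Standard GNC corresponds to $a=0$.

An object is *regular* if none of its transitions is at a knot. If its continuous transitions form the set $P$ and its undetermined ones the set $U$, then

$$\mathcal E_{a,c}''(x)=2\mathcal A^T\mathcal A+2aL+2\lambda^2L_P-cL_U. \tag{3}$$

The energy is continuously differentiable and piecewise quadratic. It is therefore convex if and only if (3) is nonnegative definite at every regular $x$. This condition does not involve $y$.

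We fix $a$ and call a value of $c$ a *stage*. A stage is *convex* if $\mathcal E_{a,c}$ is convex. By (3), every stage is convex up to the *spectral bound*

$$c_s=\max\{c\ge0:\ 2\mathcal A^T\mathcal A+(2a-c)L\succeq0\}. \tag{4}$$

The condition $c\le c_s$ covers both sufficient conditions of [11]: the eigenvalue bound for $a=0$, and $a\ge c/2$.

*Definition 1—Return:* A *return* is a convex stage that is a limit of smaller nonconvex stages.

## III. General Conditions for Convexity

### A. Transitions That Can Be Undetermined Together

A *circular $\rho$-coloring* of $U\subset\mathcal C$ is a map $f$ from the sites to $[0,\rho)$ such that $1\le|f_i-f_j|\le\rho-1$ for all $\{i,j\}\in U$. The *circular chromatic number* $\chi^*(U)$ is the least $\rho\ge2$ for which such a map exists. We use the following facts about nonempty $U$ [5], [13], [14].

- The minimum is attained, and it is a fraction with numerator at most $M$.
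- The ordinary chromatic number equals $\lceil\chi^*(U)\rceil$.
- A complete graph on $k\ge2$ sites has $\chi^*=k$, and every rational number greater than $2$ is the value of $\chi^*$ for some connected graph.

Define

$$c(U)=\frac{2\lambda^2}{\chi^*(U)-2}, \tag{5}$$

which is infinite exactly when $U$ is bipartite. We say that $U$ is *admissible* at stage $c$ if $c<c(U)$.

*Lemma 1—Admissible Sets:* There is a regular object whose transitions in $U$ are all undetermined if and only if $U$ is admissible.

*Proof:* By (2), admissibility means $\chi^*(U)<1+\kappa$. If such an object $x$ exists, then $1\le|t_e|/q_c\le\kappa'$ on $U$ for some $\kappa'\in[1,\kappa)$. Reducing $x/q_c$ modulo $1+\kappa'$ gives a circular $(1+\kappa')$-coloring.

Conversely, multiply an optimal coloring by a number slightly larger than $q_c$. Its transitions in $U$ then satisfy $q_c<|t_e|<r_c$, and a small perturbation makes it regular. △

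Thus the maximal concavity set disappears at $c=c(\mathcal C)$. With four neighbors, $c(\mathcal C)=\infty$, in agreement with [11]. With eight neighbors, each $2\times2$ block is a complete graph and the parities of the two coordinates give a four-coloring. Hence $\chi^*(\mathcal C)=4$ and $c(\mathcal C)=\lambda^2$.

Two consequences will be used repeatedly. First, every Hessian (3) satisfies

$$\mathcal E''_{a,c}(x)\succeq2\mathcal A^T\mathcal A+cL_{\bar U}-(c-2a)L\quad\text{for some admissible }U. \tag{6}$$

Second, for a nonconstant direction $v$, define

$$U_v=\{e:d_e^Tv\ne0\},\qquad w_v=\min_{e\in U_v}\frac{(d_e^Tv)^2}{\|\mathcal Dv\|^2},\qquad h_v(c)=\max_{x\text{ regular}}\frac{-v^T\Phi_c''(x)v}{\|\mathcal Dv\|^2}.$$

Here $h_v(c)$ is the largest normalized concavity of the prior along $v$. Lemma 1 gives

$$h_v(c)=c\ \text{ if }c<c(U_v),\qquad h_v(c)\le(1-w_v)c\ \text{ if }c\ge c(U_v). \tag{7}$$

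This concavity therefore drops abruptly at $c(U_v)$.

### B. Location of the Returns

*Theorem 1—Convex Stages:* Let the graph, $\mathcal A$, and $a$ be arbitrary.

1. A stage $c<c(\mathcal C)$ is convex if and only if $c\le c_s$. In particular, a bipartite graph has no return.
2. The nonconvex stages form a finite union of open intervals. Every return satisfies $c\ge c(\mathcal C)$ and $1+2\lambda^2/c=p/p'$, for positive integers with $p+p'\le M$.

*Proof:* For $c<c(\mathcal C)$, the matrix in (4) is one of the Hessians, by Lemma 1. This proves 1) and excludes returns below $c(\mathcal C)$.

Rescale the object so that $q_c=1$. Assign to each transition one of the five open intervals cut out by $\pm1$ and $\pm\kappa$. The resulting constraints are strict and linear in $(x,\kappa)$, so they are feasible on an open interval of stages. The associated matrix (3) fails to be nonnegative definite on an open half-line of large stages, possibly empty. The nonconvex stages are the union of these finitely many intersections.

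At a return, some assignment therefore ceases to be feasible. A system of strict upper bounds on differences $x_i-x_j$ is infeasible exactly when the bounds along some simple directed cycle have a nonpositive sum. Such a sum has the form $p'\kappa-p$, with integers $|p|+|p'|\le M$. It is nonpositive at the return and positive for slightly larger $\kappa$. Hence it vanishes there and $p'>0$. △

## IV. Return for a Well-Posed Problem

*Theorem 2—Generic Return:* Let the graph be nonbipartite, $a=0$, and $N\ge M$. For Lebesgue-almost every $\mathcal A$ there is $c'>c_s>0$, independent of $(\alpha,\lambda)$, with the following property. Whenever

$$c_s<c(\mathcal C)=\frac{2\lambda^2}{\chi^*(\mathcal C)-2}<c',$$

the stages in $(c_s,c(\mathcal C))$ are nonconvex and those in $[c(\mathcal C),c']$ are convex.

*Proof:* For injective $\mathcal A$ we have $c_s>0$, and $S=2\mathcal A^T\mathcal A-c_sL$ is nonnegative definite and singular. Call $\mathcal A$ exceptional if $Sv=0$ and $d_e^Tv=0$ for some $v\ne0$ and some clique $e$.

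In that case $2\mathcal A^T\mathcal A$ is determined by $c_s$, by a line in the hyperplane $d_e^\perp$, and by a symmetric matrix vanishing on that line. These amount to

$$1+(M-2)+M(M-1)/2=M(M+1)/2-1$$

parameters, so such matrices form a null set. The map $\mathcal A\mapsto\mathcal A^T\mathcal A$ is a submersion on injective matrices. Hence the exceptional operators also form a null set.

For any other injective operator, all the matrices $S+c_sd_ed_e^T$ are positive definite. They therefore dominate $(c'-c_s)L$ for some $c'>c_s$. If $c(\mathcal C)\le c\le c'$, every admissible set omits a clique $e$, and (6) yields

$$\mathcal E_{0,c}''(x)\succeq S+c\,d_ed_e^T-(c-c_s)L\succeq0 .$$

The nonconvex interval comes from Theorem 1. △

*Remark 1—Possible Returns:* The hypothesis on $\lambda$ can also be met by scaling $\mathcal A$. Since $\chi^*$ takes every rational value above $2$, a stage $c$ is a return for some graph and operator if and only if $\lambda^2/c$ is rational.

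*Remark 2—Three Sites:* Take three mutually neighboring sites, $a=0$, and $\lambda=1.2$, so that $c(\mathcal C)=2.88$. Let $\mathcal A$ have eigenvectors $(1,1,1)$, $(1,0,-1)$, $(1,-2,1)$, with eigenvalues $1,2,3$. In the corresponding orthonormal basis, $2\mathcal A^T\mathcal A=\mathrm{diag}(2,8,18)$ and $L=\mathrm{diag}(0,3,3)$. Thus $c_s=8/3$.

For $c\ge2.88$, the worst objects have two undetermined transitions and one discontinuous transition. On vectors of zero mean, their Hessians are

$$\begin{pmatrix}8-c&0\\0&18-3c\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}8-5c/2&\pm\sqrt3\,c/2\\ \pm\sqrt3\,c/2&18-3c/2\end{pmatrix}.$$

The second determinant is $3(c-3)(c-16)$. The convex stages are exactly $(0,8/3]\cup[2.88,3]$.

## V. The Last Convex Stage

The spectral bound is no longer exact, but its error is bounded independently of the graph.

*Theorem 3—The Factor Six:*

1. For every graph, operator, and $a$, every convex stage satisfies $c\le6c_s$. If the graph is four-colorable, then $c\le2c_s$.
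2. For every $\epsilon>0$ and every $(\alpha,\lambda)$, there are a graph and an invertible operator such that, with $a=0$, the stage $c=2\lambda^2$ is convex and $c\ge(6-\epsilon)c_s$.

The proof is in the Appendix. Part 1) averages (3) over random objects. Part 2) needs the following two lemmas.

*Lemma 2—An Inequality for Pairs:* Let $g(t)=-1$ for $|t|<1$, $g(t)=1$ for $1\le|t|<2$, and $g(t)=0$ otherwise. For all real $x_1,\dots,x_M$ and all probability vectors $p$,

$$\sum_{i,j}p_ip_j\,g(x_i-x_j)\le\frac16 .$$

The closest inequality we know is the 123 theorem of Alon and Yuster [3]: $P(|X-Y|\le2)<3P(|X-Y|\le1)$ for independent, identically distributed real $X$ and $Y$. The first step below is the mass-merging argument of Motzkin and Straus [9].

*Proof:* If two points are less than one apart, the sum is affine under a transfer of mass between them. One of them can therefore be emptied without decreasing it. We may thus assume that the points carrying mass are at least one apart. Only consecutive points can then be less than two apart, so the sum is at most

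$$f(p)=2\sum_ip_ip_{i+1}-\sum_ip_i^2 .$$

After padding with zeros, we read the indices on a cycle of length $m\ge7$.

Let $p$ now maximize $f$ on the simplex, and put $\omega=f(p)$. We may assume $\omega>1/m$. The optimality conditions are

$$p_{i-1}-p_i+p_{i+1}\le\omega,\quad\text{with equality if }p_i>0 .$$

If all weights were positive, summation would give $1=m\omega$. Hence we may suppose that $p_0=0<p_1=s$, and the condition at $0$ gives $s\le\omega$. The equalities at $1,2,3,4$ successively yield

$$p_2=\omega+s,\qquad p_3=2\omega,\qquad p_4=2\omega-s,\qquad p_5=\omega-s .$$

Therefore $6\omega=p_1+\dots+p_5\le1$. △

The second lemma builds an ill-conditioned operator for which only prescribed directions matter.

*Lemma 3—Weakly Observed Directions:* Let $a=0$. Let $v_1,\dots,v_J$ be nonconstant vectors such that no clique meets the supports of two of them, and let $\theta_1,\dots,\theta_J>0$. Let $\mathcal A$ multiply $v_j$ by $\sigma_j>0$, where

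$$2\sigma_j^2\|v_j\|^2=\theta_j\|\mathcal Dv_j\|^2,$$

and multiply the orthogonal complement of these vectors by $R>0$.

1. If $h_{v_j}(c)>\theta_j$ for some $j$, the stage $c$ is nonconvex.
2. If $h_{v_j}(c)<\theta_j$ for all $j$, it is convex as soon as $2R^2\ge B+B^2/\mu$, where

$$B=\max(c,2\lambda^2)\|L\|,\qquad \mu=\min_j\,(\theta_j-h_{v_j}(c))\frac{\|\mathcal Dv_j\|^2}{\|v_j\|^2}.$$

*Proof:* The least second derivative along $v_j$ is $(\theta_j-h_{v_j}(c))\|\mathcal Dv_j\|^2$, which gives 1). On the span of the $v_j$, every Hessian is diagonal and at least $\mu I$. Since $\|\Phi_c''\|\le B$, its complementary block is at least $(2R^2-B)I$ and its off-diagonal block has norm at most $B$. Taking the Schur complement gives 2). △

## VI. Return for an Ill-Posed Problem

When $\ker\mathcal A$ contains a nonconstant vector, $c_s=2a$. The prescription $a\ge c/2$ of [11] is then the spectral bound itself, and Theorem 3 shows that $a\ge c/12$ is always necessary. We now determine when the full weight $c/2$ is needed.

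### A. Arbitrary Neighborhoods

The space $V_U=\ker L_{\bar U}$ consists of the objects that are constant on each connected component left after deleting $U$. Put

$$\beta(c)=\max\{\dim V_U:\ U\text{ admissible at stage }c\}.$$

*Theorem 4—The Auxiliary Weight:* Let $1\le N<M$. For almost every $\mathcal A$ and for all $c$, the energy $\mathcal E_{a,c}$ is convex for some $a<c/2$ if and only if $N\ge\beta(c)$. If $\beta(c)\ge N+2$, then $a\ge c/2$ is necessary for every $\mathcal A$.

*Proof:* Suppose that $U$ is admissible and that $V_U\cap\ker\mathcal A$ contains a nonconstant $v$. Then $U_v\subset U$. By (7), some second derivative along $v$ equals $(2a-c)\|\mathcal Dv\|^2$, so $a\ge c/2$ is necessary. Such a $v$ always exists if $\dim V_U\ge N+2$.

Almost every $\mathcal A$ is injective on the constants and on each of the finitely many spaces $V_U$ of dimension at most $N$. For these operators, $\beta(c)>N$ is enough to produce $v$. If instead $\beta(c)\le N$, then $2\mathcal A^T\mathcal A+cL_{\bar U}$ is positive definite for every admissible $U$. By (6), the energy is convex when $c-2a$ is small enough. △

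### B. Eight Neighbors

*Lemma 4—Counting Components:* For an $n\times n$ image with eight neighbors, $n\ge2$ and $M=n^2$,

$$\begin{aligned}\beta(c)&=M&&\text{if }c<\lambda^2,\\ M/2\le\beta(c)&\le M/2+2n&&\text{if }\lambda^2\le c<2\lambda^2,\\ M/4+1\le\beta(c)&\le M/4+2n&&\text{if }c\ge2\lambda^2 .\end{aligned}$$

The proof is in the Appendix. The lemma singles out the sampling rates $N/M=1/4$ and $N/M=1/2$. For random operators, the resulting returns persist as the image grows.

*Theorem 5—Sampling Thresholds:* Consider $n\times n$ images with eight neighbors, and fix any $(\alpha,\lambda)$.

1. If $N<M/4$, then for every operator the convex stages are exactly those with $c\le2a$.
2. Let $N=\lfloor\delta M\rfloor$, and let $\mathcal A$ have independent $\mathcal N(0,1/M)$ entries. Put $c_*=2\lambda^2$ if $1/4<\delta<1/2$, and $c_*=\lambda^2$ if $1/2<\delta<1$. There is $\epsilon=\epsilon(\delta,\lambda)>0$ such that, with probability tending to one as $n\to\infty$, for every $a\ge0$,

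$$\mathcal E_{a,c}\text{ is nonconvex for }2a<c<c_*\quad\text{and convex for }c_*\le c\le2a+\epsilon .$$

In case 2), $c_*$ is a return whenever $c_*-\epsilon<2a<c_*$. The proof is in the Appendix.

*Remark 3—Role of the Smoothing Weight:* With eight neighbors and $a=0$, Theorems 1 and 3 allow a return only if $\lambda^2\le2c_s$, that is, under weak smoothing. For the doubly relaxed energy, Theorem 5 gives returns for every $\lambda$.

## VII. Repeated Returns and the Cost of Testing Convexity

By Theorem 1, there are fewer than $M^2$ returns. With four neighbors there are none, and convexity is decided by testing the single matrix in (4). Both of these properties fail with eight neighbors.

*Theorem 6—Eight Neighbors and a General Operator:* Let $a=0$ and consider $n\times n$ images with eight neighbors.

1. There is an absolute constant $\gamma>0$ such that, for every $(\alpha,\lambda)$ and all large $n$, some invertible operator has at least $\gamma n$ returns.
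2. Let $\alpha=\lambda=1$. Given a rational invertible operator and a rational $c$, deciding whether $\mathcal E_{0,c}$ is convex is coNP-complete.

Both parts are proved in the Appendix by applying Lemma 3 to images $v$ with four gray levels.

## VIII. Concluding Remarks

Convexity is lost once and for all, whatever the operator, exactly when the neighborhood graph is bipartite. On other graphs, the narrowing of the undetermined zone eliminates the worst objects at certain stages, and this can outweigh the growth of $c$. The spectral bound remains safe and is within a factor six of the last convex stage. With eight neighbors it is within a factor two, while an exact test cannot run in polynomial time unless $\mathrm P=\mathrm{NP}$.

We have not determined the best factor for the eight-neighbor lattice itself, nor the exact order of the largest number of returns. Our results concern the convexity of the relaxed energies; they do not assert that GNC reaches the global minimum.

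## Appendix

*Proof of Theorem 3—The Factor Six:*

*Upper bound.* Let $k=\lceil\kappa\rceil\ge2$, and choose $s>q_c$ with $(k-1)s<r_c$. Set $x_i=sX_i$, where the $X_i$ are independent, identically distributed integers. This object is regular. A transition is continuous if $X_i=X_j$, undetermined if $1\le|X_i-X_j|\le k-1$, and discontinuous otherwise. Since $2\lambda^2=(\kappa-1)c\le(k-1)c$,

$$-\frac1c\,\mathbb E\,\phi_c''(t_e)\ge P(1\le|X_i-X_j|\le k-1)-(k-1)P(X_i=X_j).$$

For $k=2$, give four consecutive integers the probabilities $(1,2,2,1)/6$. The right side is $16/36-10/36=1/6$. For $k\ge3$, use the uniform law on $2k$ consecutive integers. The right side is

$$\frac{3(k-1)}{4k}-\frac{k-1}{2k}=\frac{k-1}{4k}\ge\frac16 .$$

If the stage is convex, averaging (3) gives $2\mathcal A^T\mathcal A+(2a-c/6)L\succeq0$. Hence $c\le6c_s$.

For a four-colorable graph, assign the levels $0,s,2s,3s$ to the color classes in random order. Choose $s\in(q_c,r_c)$ so that the object is regular. No transition is continuous, and each is undetermined with probability at least $1/2$. Averaging gives $c\le2c_s$.

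*Sharpness.* At $c=2\lambda^2$ we have $-\phi_c''(t)=c\,g(t/q_c)$ away from the knots, with $g$ as in Lemma 2. Fix a small $\eta>0$ and take $v_i=i$ for $1\le i\le M$. Join $i$ and $j$ independently with probability $\min\{1,(\eta M)^2/(i-j)^2\}$. For large $M$ consecutive sites are always joined, so the graph is connected.

Let $Z_{ij}=(i-j)^2/(\eta M)^2$ if $i$ and $j$ are joined, and $Z_{ij}=0$ otherwise. These variables lie in $[0,\eta^{-2}]$. Their means lie in $[0,1]$, and they equal $1$ except for at most $\eta M^2$ pairs.

The array $(g(x_i-x_j))_{i<j}$ is constant on each region of an arrangement of fewer than $2M^2$ hyperplanes in $\mathbb R^M$. There are $\exp(O(M\log M))$ regions. For each of them, Hoeffding's inequality bounds by $2\exp(-4\eta^6M^2)$ the probability that $\sum_{i<j}Z_{ij}g(x_i-x_j)$ differs from its mean by more than $\eta M^2$. The same bound applies to $\sum_{i<j}Z_{ij}$.

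Thus, for large $M$, there is a graph such that, in every region,

$$\sum_{i<j}Z_{ij}g(x_i-x_j)\le\sum_{i<j}g(x_i-x_j)+2\eta M^2,\qquad\sum_{i<j}Z_{ij}\ge\binom M2-2\eta M^2 .$$

Lemma 2 with uniform weights gives $\sum_{i<j}g(x_i-x_j)\le M^2/12+M/2$. Every regular object, rescaled by $q_c$, can be moved into a region without changing its Hessian. Consequently

$$h_v(c)\le c\,\bigl(1/6+O(\eta)+O(1/M)\bigr).$$

Apply Lemma 3 to $v$, with $\theta$ slightly above this bound. The stage $c$ is convex, and testing (4) on $v$ gives $c_s\le\theta$. It remains to take $\eta$ small and $M$ large. △

*Proof of Lemma 4—Counting Components:* For $c<\lambda^2$, the whole of $\mathcal C$ is admissible.

For $c<2\lambda^2$, partition row $j$ into bricks occupying the columns $\{i,i+1\}$ with $i\equiv j\pmod 2$, truncated at the border. Give such a brick the color $i\bmod3$. The values of $i$ for two touching bricks differ by $1$ or $2$, so their colors differ. The cliques joining distinct bricks therefore form an admissible set, and $\beta(c)\ge M/2$.

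For any $c$, the cliques meeting a pixel with two odd coordinates form a bipartite set. Deleting them leaves at least $M/4+1$ components.

For the upper bounds, let $U$ be admissible. If $c\ge\lambda^2$, then $\chi^*(U)<4$, so every $2\times2$ block meets at most three components of $\bar U$. If $c\ge2\lambda^2$, then $U$ has no triangle, so every block meets at most two.

Call a *corner* a pair formed by a component and a $2\times2$ block of the infinite lattice that share exactly one pixel. Every component has at least four corners. Indeed, for each choice of signs, take a pixel of the component maximizing $\pm i\pm j$, and the block extending from it in that direction.

A block inside the image accounts for at most two corners if $c\ge\lambda^2$, and at most one if $c\ge2\lambda^2$. Each of the $4n$ blocks straddling the border accounts for at most two. Thus $4\dim V_U$ is at most $2(n-1)^2+8n$ in the first case and $(n-1)^2+8n$ in the second. △

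*Proof of Theorem 5—Sampling Thresholds:* In 1), Lemma 4 gives $\beta(c)\ge N+2$ at every stage. In 2), the same holds for $c<c_*$ and large $n$. Theorem 4 then proves 1) and the nonconvexity in 2).

For the convexity in 2), put $\rho=1/4$ if $c_*=2\lambda^2$ and $\rho=1/2$ if $c_*=\lambda^2$. Let $\eta=\delta-\rho$ and $\ell=\lceil8/\eta\rceil$. Cut the image into $\ell\times\ell$ tiles, leaving at most $2\ell n$ pixels as singletons.

For $U$ admissible at $c_*$, let $W_U$ be the space of images constant on each component of the restriction of $\bar U$ to a tile. Applying Lemma 4 in each tile gives, for large $n$,

$$\dim W_U\le(\rho+2/\ell)M+2\ell n\le N-\eta M/2 .$$

We use the standard net argument. With probability tending to one, $\|\mathcal A\|\le3$. For $0<s<1$, the unit sphere of $W_U$ has an $s$-net with at most $(3/s)^{\dim W_U}$ points. Since $N\ge M/4$, each unit vector satisfies $\|\mathcal Av\|\le4s$ with probability at most $(Cs)^N$, where $C\ge1$ is absolute. There are at most $2^{4M}$ sets $U$. Hence the probability that some net point satisfies this inequality is at most

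$$(48C)^Ms^{\eta M/2}.$$

This tends to zero for a sufficiently small $s=s(\delta)$. With probability tending to one, therefore, $\|\mathcal Av_0\|\ge s\|v_0\|$ for all $U$ and all $v_0\in W_U$.

Let $v$ be arbitrary and let $v_0$ be its orthogonal projection on $W_U$. The components involved have at most $\ell^2$ sites, so $\|v-v_0\|^2\le C_\ell\,v^TL_{\bar U}v$, with $C_\ell$ depending on $\ell$ only. Moreover,

$$s\|v_0\|\le\|\mathcal Av\|+3\|v-v_0\|,\qquad\|\mathcal Dv\|\le4\|v\| .$$

These inequalities give $2\mathcal A^T\mathcal A+c_*L_{\bar U}\succeq\epsilon L$ for some $\epsilon(\delta,\lambda)>0$. A set admissible at $c\ge c_*$ is admissible at $c_*$. By (6), every Hessian at such a stage dominates $(\epsilon+2a-c)L$. △

*Proof of Theorem 6—Eight Neighbors and a General Operator:* We use images $v$ with values in $\{0,1,2,3\}$, equal to zero unless stated otherwise and surrounded by a margin of zeros. Two zero pixels are never joined in $U_v$.

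A *link* is a pair of neighboring pixels with values $1$ and $2$. Its *tips* are the common neighbors of the pair with value $0$ or $3$. As in the usual diamond gadget for graph coloring, links transmit colors from tip to tip:

> (∗) In a circular $(3+\epsilon)$-coloring of $U_v$, with $0\le\epsilon<1$, the tips of a link lie in an arc of length $\epsilon$.

Indeed, the colors of the link cut the circle into two arcs of length at least one. A tip must lie in an arc of length at least two. Only one arc can qualify, and its length is at most $2+\epsilon$.

A *bar* is a horizontal run of pixels with values $1,2,1,2,\dots$. A *strip* is two pixels wide and fills the rows strictly between two bars. We list its rows from bottom to top.

*Hardness.* Three-colorability of a planar graph $\Gamma$ is NP-complete [7]. By [12], one can compute in polynomial time a drawing of $\Gamma$ on a grid of polynomial size with the following properties. The vertices are disjoint horizontal segments. The edges are nonoverlapping vertical segments, each meeting only the segments of its two endpoints.

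Enlarge the drawing by a factor of $20$. Replace each vertex by a bar extended one pixel to the right, and each edge by the strip

$$00,\ 12,\ 33,\ 00,\ 12,\ 01,\ 20,\ 12,\ 00,\ 12,\ \dots,\ 00 .$$

The rows $01,20$ contain a diagonal link and give the strip the required odd length.

Consider a three-coloring of $U_v$. By (∗), all tips of a bar have one color. In each strip, the row $33$ inherits the color of the tips of the lower bar. The row $00$ above it inherits that of the upper bar. These two rows are joined in $U_v$, so we obtain a proper coloring of $\Gamma$.

Conversely, suppose that $\Gamma$ is properly three-colored. Attribute each strip to its lower vertex up to and including the row $33$, and to its upper vertex beyond. Among the pixels attributed to a vertex, including its bar, give the value $3$ the color of that vertex, and give the values $1$ and $2$ the other two colors. Every zero pixel then has a color available:

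- If it touches no $3$, it sees only values $1$ and $2$ attributed to a single vertex.
- If it touches a $3$ and lies beside the strip, it has at most two nonzero neighbors.
- If it lies directly above a $3$, it can take the color of the upper vertex.

Thus $U_v$ is three-colorable exactly when $\Gamma$ is. If it is not, then $\chi^*(U_v)\ge3+1/M$. Put $c=2M/(M+1)$. By (5), $c<c(U_v)$ if and only if $\Gamma$ is three-colorable.

There are at most $4M$ cliques, so $w_v\ge1/(36M)$. In Lemma 3, choose a rational $\sigma$ such that

$$c\,\bigl(1-1/(72M)\bigr)<\theta<c .$$

When $\Gamma$ is not three-colorable, (7) makes $\mu$ at least the inverse of a fixed polynomial in $M$. A polynomially bounded integer $R$ therefore suffices, and $\mathcal A$ is computed in polynomial time. By (7) and Lemma 3, the energy is convex exactly when $\Gamma$ is not three-colorable.

For membership in coNP, nonconvexity is certified by an assignment of intervals as in the proof of Theorem 1. Its feasibility is a rational linear program, and its Hessian is a rational matrix.

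*Repeated returns.* For $k\ge3$, let $v_k$ be a ring with two bars on columns $1$ to $6$, joined by the strips

$$\begin{aligned}\text{columns }1,2:&\quad00,\ 12,\ 01,\ 20,\ 12,\ 00,\ 12,\ \dots,\ 00,\\ \text{columns }5,6:&\quad00,\ 12,\ 33,\ 00,\ 12,\ 00,\ 12,\ \dots,\ 00 .\end{aligned}$$

Each strip has $k$ rows $12$ and $2k+2$ rows in all. We claim that

$$3+\frac1{2k+7}\le\chi^*(U_{v_k})\le3+\frac1{2k}. \tag{8}$$

Going around the ring, the row $33$ is connected to the row above it by $2k+7$ links, consecutive links sharing a tip. These are the $2k$ rows $12$, the diagonal link, and three links in each bar. The colors of those two rows are at distance at least one, so (∗) gives the lower bound.

For the upper bound, let $\epsilon=1/(2k)$ and work modulo $3+\epsilon$. The pixels with values $1$ and $2$ form $2k+1$ connected clusters. Number them $0,\dots,2k$ around the ring, starting above the row $33$ and ending just below it. In cluster $j$, give the values $1$ and $2$ the colors $j\epsilon+1$ and $j\epsilon+2$. Give the row $33$ the color $1$.

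A zero pixel touching no $3$ meets at most two clusters, which are consecutive. It can take the color $j\epsilon$, where $j$ is the smallest number among them, or any color if it meets none. A zero pixel touching a $3$ sees colors contained in $\{1,2\}$ or in $\{1,3\}$, and it can take $0$ or $2$, respectively. This proves (8).

Now let $K=\lfloor n/3\rfloor$, and let $k$ run over $K,K+4,K+8,\dots$ up to $1.001K$. For large $n$ these rings fit side by side in the image, separated by zero columns. There are at least $K/4000$ of them. By (8), the stages $c_k=c(U_{v_k})$ are strictly increasing. The largest, $\bar c$, satisfies

$$\frac{\bar c}{c_K}\le1+\frac1{2K}-\frac1{2.002K+7}\le1+\frac1{1000K}$$

for large $K$. Each ring has $4k+16$ nonzero pixels, so $\|\mathcal Dv_k\|^2\le72(4k+16)\le400K$. By (7),

$$h_{v_k}(c)\le b:=\bar c\,\Bigl(1-\frac1{400K}\Bigr)<c_K\qquad\text{for }c_k\le c\le\bar c .$$

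Choose $\theta_k<c_k$ larger than $b$ and than all the preceding stages $c_{k'}$, $k'<k$. At the stage $c_k$ we then have $h_{v_{k'}}(c_k)\le b<\theta_{k'}$ for $k'\le k$, and $h_{v_{k'}}(c_k)=c_k<\theta_{k'}$ for $k'>k$.

Lemma 3, with one sufficiently large $R$, makes every $c_k$ convex. It also makes every stage in $(\theta_k,c_k)$ nonconvex. Each $c_k$ is therefore a return. △
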